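# Arbitrariness as a substitute for conversation in threshold persuasion problems

Claude

*Autonomous unpublished manuscript*

A speaker knows $n$ exchangeable binary facts and can show $k$ of them. A listener wants to accept her request when at least $t$ facts are favorable. The optimal *dynamic* persuasion rule is a random spot check. We show that when $k\to\infty$, $k/n\to0$, and $t/n$ has a limit in $(0,1)$, an arbitrary list of admissible sets of favorable facts is an optimal *static* rule, up to a vanishing error. If in addition the prior is flat near the threshold, the ratio of the optimal static error to the optimal dynamic error converges to a universal constant, about $1.3966$. A conversation is then worth about 40 percent more evidence. The proof rests on a new threshold inequality for formulas in disjunctive normal form that allows any number of negated variables.

**Keywords.** Persuasion rules, evidence, random verification, integrality gap, disjunctive normal form.

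**JEL classification.** C61, D82, D83.

## 1. Introduction

This paper measures what a listener loses when a conversation is replaced by a single presentation of evidence. In *static* persuasion, the speaker shows a few facts of her choice and the listener decides. In *dynamic* persuasion, she first makes an unverified claim, and the listener chooses at random which facts she must show.

Our question comes from a remark of Sher (2014, Section 5.2) on an example of Glazer and Rubinstein (2006). The listener wants to follow the majority of five experts, and the speaker has time to quote two. The best static rule splits the experts into two arbitrary categories and accepts only two supporters from the same category. The best dynamic rule needs no such distinctions. Sher suggests that arbitrariness can stand in, imperfectly, for random questioning. We ask how imperfectly.

We study the general form of the example, with $n$ exchangeable binary facts, a capacity of $k$ facts, and a threshold $t$. Call a sequence of these problems *regular* if $k\to\infty$, $k/n\to0$, and $t/n$ converges to a point of $(0,1)$. There are two main results.

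1. We prove an inequality that limits how sharply any static rule can respond to the number of favorable facts. Along regular sequences it determines the optimal static error up to $o(1)$, for every exchangeable prior.

2. We compute the value of conversation along regular sequences in two cases: for all priors that are flat near the threshold, and for the majority problem with independent fair facts.

### 1.1 *The shape of optimal rules*

With $\ell$ favorable facts, the speaker can assemble $\binom{\ell}{k}$ wholly favorable presentations. Under the optimal dynamic rule, her *probability* of acceptance is proportional to this number until it reaches one (Theorem 1). Under an asymptotically optimal static rule, it is her *cumulative hazard* of acceptance, $-\ln\Pr[\text{rejection}]$, that is proportional to this number (Theorem 3). The listener attains this by drawing a list of admissible $k$-sets at random and publishing it.

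The dynamic result is elementary, and its use of random checks follows Glazer and Rubinstein (2004) and Carroll and Egorov (2019). The list is also a known construction. A deterministic static rule is a formula in disjunctive normal form (DNF) of width $k$, and the list is the random DNF of Talagrand (1996), which O'Donnell and Wimmer (2007) used to approximate majority. That a listener can gain by limiting the speaker's discretion goes back to Fishman and Hagerty (1990).

The new part is that no static rule does better. Sher's linear program cannot show this, because its value is the dynamic optimum. The main obstacle is that a static rule may ask for *unfavorable* facts. Such requests make persuasive messages mutually exclusive, and so might reduce the speaker's ability to select among them. This possibility is a real one in related problems. Negated variables can improve DNF approximations of monotone functions (Blais et al. 2014), and they are used in the optimal shallow circuits for majority (Lecomte and Ramakrishnan 2026).

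Theorem 2 removes the obstacle. Its closest predecessor is the sharp bound of Scheder and Tan (2013) on the average sensitivity of *monotone* formulas of width $k$. Their bound fails for formulas with negations. We show that the corresponding bound on the slope of the acceptance probability nevertheless holds for all formulas and at every bias.

### 1.2 *The value of conversation*

Along regular sequences with flat priors, both optimal errors are inversely proportional to $k$, and their ratio tends to about $1.3966$ (Theorem 4). The limit does not depend on the prior or on the threshold. It is the limiting ratio between the values of Sher's integer and linear programs on these problems. In general environments the static problem is NP-hard (Sher 2014), and it is also hard to approximate (Hoefer et al. 2021).

Theorem 5 treats the majority of independent fair facts for all $k$ with $k\to\infty$ and $k/n\to0$. When $k\ll\sqrt n$, conversation multiplies the listener's advantage over a blind decision by $e$. When $k\gg\sqrt n$, the least static error is asymptotically about $0.3862\sqrt n/k$. This supplies the optimal constant in the $O(\sqrt n/k)$ approximation of O'Donnell and Wimmer.

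Section 2 sets out the model. Sections 3 and 4 treat dynamic and static rules, Section 5 compares them, and Section 6 concludes. Proofs are in the Appendix.

## 2. Model

### 2.1 *Environment*

We use Sher's $(k,n)$-verification environment with binary facts. A state is the set $x\subseteq N=\{1,\dots,n\}$ of favorable facts, and $|x|$ is its *level*. The messages available at $x$ are

$$\sigma(x)=\{(P,Q):P\subseteq x,\ Q\subseteq N\setminus x,\ |P|+|Q|\le k\}.$$

The speaker knows $x$ and always seeks acceptance. The listener wants to accept exactly when $|x|\ge t$, where $1\le k\le t\le n$. The prior is *exchangeable*: level $\ell$ has probability $w_\ell\ge0$, and states of the same level are equally likely.

### 2.2 *Rules and profiles*

The listener commits to a rule and the speaker responds optimally. A *static rule* $f$ accepts message $m$ with probability $f(m)$. A *dynamic rule* $g$ answers the claim that the state is $z$ by requesting $m\in\sigma(z)$ with probability $g(z,m)$, and it rejects with the remaining probability. After a request, it accepts exactly if the requested message is produced. The acceptance probabilities at $x$ are

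$$\alpha(f,x)=\max_{m\in\sigma(x)}f(m),\qquad \alpha(g,x)=\max_z\sum_{m\in\sigma(z)\cap\sigma(x)}g(z,m).$$

The *profile* $a$ of a rule gives its average acceptance probability $a(\ell)$ over the states of level $\ell$. The error at level $\ell$ and the total error are

$$\mu_\ell(a)=\begin{cases}a(\ell)&\text{if }\ell<t\\ 1-a(\ell)&\text{if }\ell\ge t,\end{cases}\qquad \mu(a)=\sum_\ell w_\ell\,\mu_\ell(a).$$

Let $\mu^S$ and $\mu^D$ be the least errors of static and dynamic rules. The value $\mu^S$ is attained by a *deterministic* rule, one with $f(m)\in\{0,1\}$ for all $m$ (Glazer and Rubinstein 2006, Proposition 1). Indeed, the error of $f$ is the average over $\theta\in(0,1)$ of the errors of the rules that accept when $f(m)>\theta$.

Two families of profiles will appear throughout. For $\lambda\ge0$, define

$$v_\ell=\binom{\ell}{k}\Big/\binom tk,\qquad D_\lambda(\ell)=\min\{1,\lambda v_\ell\},\qquad S_\lambda(\ell)=1-e^{-\lambda v_\ell}.$$

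## 3. Optimal dynamic rules

The *spot check* with parameter $\lambda$ works as follows. After claim $z$, with probability $D_\lambda(|z|)$ the listener asks to see a uniformly random $k$-subset of $z$. Otherwise he rejects.

**Theorem 1.** *(i) The spot check with parameter $\lambda$ has profile $D_\lambda$.*

*(ii) If a dynamic rule has profile $a$ and $\lambda=a(t)$, then $\mu_\ell(a)\ge\mu_\ell(D_\lambda)$ at every level. Hence $\mu^D=\min_{0\le\lambda\le1}\mu(D_\lambda)$.*

**Example 1.** The five-expert problem has $n=5$, $k=2$, $t=3$, and a uniform prior. Here $\lambda=1$ is optimal. The spot check errs with probability $\frac13$ at each of the ten states of level 2, so $\mu^D=\frac5{48}$. The optimal static rule, with categories $\{1,2\}$ and $\{3,4,5\}$, errs at four states, so $\mu^S=\frac18$. The ratio is $\frac65$. ◊

The spot check treats all facts alike. A static rule that does so is nearly useless when $k/n$ is small. Such a rule depends only on $|P|$ and $|Q|$, so it gives the same acceptance probability to every state with $k\le|x|\le n-k$. In the majority problem with a uniform prior and $k/n\to0$, its error tends to $\frac12$. Any lower limiting error is therefore due entirely to arbitrariness.

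## 4. Optimal static rules

### 4.1 *A hazard inequality*

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and put $x_q=\{i:U_i\le q\}$. In state $x_q$ the facts are independent and each is favorable with probability $q$.

**Theorem 2.** *Consider a deterministic static rule whose accepted messages each contain at most $k$ favorable facts and any number of unfavorable facts. Let $r_q$ be the probability that the speaker is rejected at $x_q$. For $0<q<q'<1$,*

$$r_{q'}\ \ge\ r_q^{\Lambda},\qquad\text{where }\ \Lambda=\Big(\frac{q'}{q}\Big)^{k}\sqrt{\frac{1-q}{1-q'}}.\tag{1}$$

*The inequality also holds if both probabilities are conditioned on $x_q\in\mathcal E$, where $\mathcal E$ is any nonempty family of states that is closed under supersets.*

Thus the cumulative hazard $-\ln r_q$ grows no faster than $q^k/\sqrt{1-q}$. The power $k$ cannot be reduced. To see this, divide the facts into $J$ disjoint panels of size $k$ and accept any unanimously favorable panel. Then $-\ln r_q=-J\ln(1-q^k)$, which grows at least as fast as $q^k$.

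Differentiating (1) at $q=\frac12$, with $r=r_{1/2}$, gives

$$-\frac{dr_q}{dq}\Big|_{q=1/2}\le(2k+1)\,r\ln\frac1r.\tag{2}$$

For a monotone formula, the left side is the average sensitivity, that is, the expected number of pivotal facts. In that case (2) is, up to a factor $1+o(1)$ as $k\to\infty$, the bound of Scheder and Tan (2013). The general case does not follow from bounds on sensitivity such as those of Boppana (1997) and Amano (2011). The parity of $k$ facts has $r=\frac12$ and average sensitivity $k$, while the right side of (2) is about $k\ln2$.

The proof starts from a random state and repeatedly deletes a random favorable fact from a persuasive message, until no persuasive message remains. This is a one-directional version of the walk of Schöning (1999). A rejected state with many accepted states just above it is reached in exponentially many ways. Since the probabilities of the possible endpoints sum to at most one, such states must be rare. That style of counting comes from Paturi et al. (1997), and Amano and Scheder and Tan also use it.

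Unfavorable facts can block some of the routes. Our additional step charges every obstruction to a place where one more favorable fact turns acceptance into rejection. These places enter the slope with the opposite sign, so they pay for the routes that they block.

### 4.2 *Arbitrary lists*

A *list rule* names a family of $k$-subsets of $N$. It accepts exactly when the speaker shows that all facts in one of these sets are favorable. The *random list* with parameter $\lambda$ includes each $k$-set independently with probability $1-\exp(-\lambda/\binom tk)$. The speaker sees the list before she moves, so every realization is an ordinary static rule.

**Theorem 3.** *(i) The expected profile of the random list is $S_\lambda$. Hence, for every $\lambda\geq 0$, some list rule has error at most $\mu(S_\lambda)$.*

*(ii) Along any regular sequence, uniformly over exchangeable priors,*

$$\mu^S=\inf_{\lambda\ge0}\mu(S_\lambda)+o(1).$$

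In the limit, then, nothing is gained by designing the categories carefully or by asking for unfavorable facts.

The formulas for $D_\lambda$ and $S_\lambda$ show why the substitution is imperfect. A list gives the speaker about $\lambda v_\ell$ persuasive messages on average. Some states receive several and others receive none, and a second persuasive message is wasted. A spot check avoids this waste. Theorem 2 says that a static rule essentially cannot.

## 5. The value of conversation

### 5.1 *Flat priors*

Theorem 3 has an additive error term, so it does not compare errors that themselves tend to zero. We now make that comparison. Put

$$s_\ell=\frac{k(\ell-t)}t,\qquad W_T=\{\ell:|s_\ell|\le T\}.$$

**Definition 1.** The priors in a regular sequence are *flat* if $w_t>0$, $\max_\ell w_\ell=O(w_t)$, and $w_\ell/w_t\to1$ uniformly on $W_T$ for every fixed $T$.

**Example 2.** An unknown quality $q\in[0,1]$ has a continuous density $\psi$. Given $q$, the facts are independent and favorable with probability $q$. Then $(n+1)w_\ell$ is the mean of $\psi$ under the $\mathrm{Beta}(\ell+1,n-\ell+1)$ distribution. So the priors are flat along every regular sequence with $\psi(\lim t/n)>0$. ◊

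Define

$$\beta=\int_0^{\ln2}\frac{1-e^{-y}}y\,dy+\int_{\ln2}^\infty\frac{e^{-y}}y\,dy\approx0.9680.$$

**Theorem 4.** *Along any regular sequence with flat priors,*

$$\mu^D\sim(\ln2)\,\frac{t\,w_t}{k},\qquad \mu^S\sim\beta\,\frac{t\,w_t}{k}.$$

*In particular, $\mu^S/\mu^D\to\beta/\ln2\approx1.3966$.*

Regularity and flatness are preserved when $k$ is multiplied by a constant. So, under these assumptions, a static listener needs $(\beta/\ln2+o(1))k$ facts to match a dynamic listener who checks $k$. In both modes, the asymptotically optimal parameter accepts a speaker at the threshold with probability $\frac12$.

**Remark 1.** Flatness cannot be dropped. Put probability $\frac12$ on level $t$ and $\frac12$ on a level with $v_\ell\to\varepsilon\in(0,1)$. Theorems 1 and 3 give $\mu^D\to\varepsilon/2$ and $\mu^S\to\frac12\inf_\lambda(1-e^{-\lambda\varepsilon}+e^{-\lambda})$. The infimum is attained at $\lambda=\ln(1/\varepsilon)/(1-\varepsilon)$. As $\varepsilon\to0$, the ratio of the two limits grows like $\ln(1/\varepsilon)$.

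### 5.2 *The majority problem*

We return to Example 1, now with many experts. Let $Z$ be a standard normal variable and $\Phi$ its distribution function.

**Theorem 5.** *Let $n$ be odd, $t=(n+1)/2$, and the prior uniform on states. Suppose that $k\to\infty$ and $k/n\to0$, and put $c_n=k/\sqrt n$.*

*(i) If $c_n\to0$, then*

$$\tfrac12-\mu^D\sim\sqrt{2/\pi}\;c_n,\qquad \tfrac12-\mu^S\sim e^{-1}\sqrt{2/\pi}\;c_n.$$

*(ii) If $c_n\to c\in(0,\infty)$, then*

$$\mu^D\to\Phi\big(c+\Phi^{-1}(2\Phi(-c))\big)-\tfrac12,\qquad \mu^S\to\inf_{\lambda\ge0}\mathbb E\,\big|1-\exp(-\lambda e^{cZ})-\mathbf 1\{Z\ge0\}\big|.$$

*(iii) If $c_n\to\infty$, then*

$$\mu^D\sim\frac{\ln2}{\sqrt{2\pi}}\,\frac{\sqrt n}k,\qquad \mu^S\sim\frac{\beta}{\sqrt{2\pi}}\,\frac{\sqrt n}k.$$

Here $\mu^S$ is also the least fraction of inputs on which a DNF of width $k$ can differ from majority. The theorem determines this fraction asymptotically in the stated range, and formulas without negations attain the asymptotic value.

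## 6. Conclusion

In large threshold problems, arbitrariness recovers much of the benefit of conversation. In the majority problem with $\sqrt n\ll k\ll n$, symmetric static rules do asymptotically no better than a coin toss. An arbitrary list has a vanishing error, about 1.4 times that of the best conversation, and no static rule closes the remaining gap.

Theorems 1 and 2 hold for all $n$ and $k$, but our solution of the static problem is asymptotic. It does not cover bounded $k$, or $k$ proportional to $n$. In the latter case only a bounded number of levels matter, and carefully designed lists might improve on random ones. Random lists are also exponentially long in $k$. We do not know whether rules with short descriptions can attain the constant $\beta$.

## Appendix

**Lemma 1.** *Let $a$ be the profile of a static or dynamic rule. For levels $\ell<\ell'$,*

$$a(\ell)\ge\Big(1-\frac{k(\ell'-\ell)}{\ell'}\Big)a(\ell'),\qquad a(\ell')\ge\Big(1-\frac{k(\ell'-\ell)}{n-\ell}\Big)a(\ell).\tag{3}$$

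*Consequently, for $0<\ell<n$ and every level $i$,*

$$|a(i)-a(\ell)|\le\frac{k\,|i-\ell|}{\min\{\ell,n-\ell\}}.\tag{4}$$

*Proof.* Draw a pair $x\subset y$ with $|x|=\ell$ and $|y|=\ell'$ uniformly at random. Given $y$, a message in $\sigma(y)$ is unavailable at $x$ only if one of its favorable facts lies in $y\setminus x$. This has probability at most $k(\ell'-\ell)/\ell'$. The speaker at $x$ can copy the optimal claim at $y$, or the optimal message when it is available. Taking expectations gives the first inequality.

For the second, condition on $x$ and apply the same argument to the unfavorable facts of a message in $\sigma(x)$. The two inequalities give $|a(\ell')-a(\ell)|\le k(\ell'-\ell)/\min\{\ell',n-\ell\}$, which implies (4). ◁

**Proof of Theorem 1.** Under the spot check, a claim $z$ with $|z|<k$ is rejected. A claim with $|z|\ge k$ succeeds at $x$ with probability

$$D_\lambda(|z|)\binom{|x\cap z|}k\Big/\binom{|z|}k\le\min\{1,\lambda v_{|x|}\}.$$

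The truthful claim attains the bound. This proves (i).

For $k\le\ell<n$, we have $1-k/(\ell+1)=v_\ell/v_{\ell+1}$. By (3), $a(\ell)/v_\ell$ is therefore nonincreasing on $\{k,\dots,n\}$. Since $v_t=1$, it follows that $a(\ell)\le\min\{1,\lambda v_\ell\}$ for $\ell\ge t$ and $a(\ell)\ge\lambda v_\ell$ for $\ell<t$. The last inequality is trivial when $\ell<k$. This proves (ii). □

**Proof of Theorem 2.** Let $F$ be the set of states at which an accepted message is available, and let $G$ be its complement. For any state $x$, let $b(x)$ be the number of $i\notin x$ such that exactly one of $x$ and $x\cup\{i\}$ belongs to $F$.

**Lemma 2.** *Let $u>0$, and let $\pi$ be a distribution on states such that $\pi(x\cup\{i\})\ge u\,\pi(x)$ whenever $i\notin x$. If $r=\pi(G)>0$, then*

$$\sum_{x\in G}\pi(x)b(x)-\frac12\sum_{y\in F}\pi(y)b(y)\le\frac{r\ln(1/r)}{\ln(1+u/k)}.$$

*Proof.* Put $\rho=u/k$.

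*Step 1: a random descent.* For each $y\in F$, fix an accepted message available at $y$, and let $P(y)$ be its set of favorable facts. The message remains available when facts outside $P(y)$ turn unfavorable. Hence

$$P(y)\subseteq x\subseteq y\quad\Longrightarrow\quad x\in F.\tag{5}$$

Define a Markov chain as follows. From $y\in F$, it moves to $y\setminus\{i\}$ with probability $1/k$ for each $i\in P(y)$, and it is killed with the remaining probability $1-|P(y)|/k$. It stops on reaching $G$. For $x\in G$, let $\kappa(z,x)$ be the probability that the chain started at $z$ stops at $x$. Then $\kappa(x,x)=1$ and $\sum_{x\in G}\kappa(z,x)\le1$.

*Step 2: counting routes.* For $x\in G$, call $I\subseteq N\setminus x$ *good for $x$* if $x\cup I'\in F$ for every nonempty $I'\subseteq I$. The empty set is good, and subsets of good sets are good.

If $I$ is good and nonempty, then $P(x\cup I)$ meets $I$, since otherwise (5) would give $x\in F$. So the chain moves from $x\cup I$ to $x\cup(I\setminus\{i\})$ with probability $1/k$ for at least one $i\in I$. By induction, $\kappa(x\cup I,x)\ge k^{-|I|}$. Thus

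$$\pi(x\cup I)\,\kappa(x\cup I,x)\ge\pi(x)\rho^{|I|}\quad\text{for every }I\text{ good for }x.\tag{6}$$

Let $\Gamma(x)=\sum_{I\text{ good for }x}\rho^{|I|}$. Summing (6) over $x$ and $I$ gives

$$\sum_{x\in G}\pi(x)\Gamma(x)\le\sum_z\pi(z)\sum_{x\in G}\kappa(z,x)\le1.$$

Jensen's inequality, applied to $\pi$ conditioned on $G$, now yields

$$\sum_{x\in G}\pi(x)\ln\Gamma(x)\le r\ln(1/r).\tag{7}$$

*Step 3: a lower bound on $\Gamma$.* For $x\in G$, let $C(x)=\{i\notin x:x\cup\{i\}\in F\}$. This set has $b(x)$ elements and contains every good set. Let $\mathcal B(x)$ be the family of minimal subsets of $C(x)$ that are not good. Every $B\in\mathcal B(x)$ has $|B|\ge2$. Its proper subsets are good and it is not, so $x\cup B\in G$.

Form a random subset $I$ of $C(x)$ by including each element independently with probability $p=\rho/(1+\rho)$. Then $\Gamma(x)=(1+\rho)^{b(x)}\Pr[I\text{ is good}]$. The set $I$ is good exactly when it contains no member of $\mathcal B(x)$. The inequality of Harris (1960) states that, under a product measure, the probability of an intersection of decreasing events is at least the product of their probabilities. Therefore

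$$\Gamma(x)\ge(1+\rho)^{b(x)}\prod_{B\in\mathcal B(x)}\big(1-p^{|B|}\big).$$

For integers $j\ge2$,

$$-\ln(1-p^j)\le\frac{p^j}{1-p^j}=\frac{\rho^j}{(1+\rho)^j-\rho^j}\le\frac{\rho^j}{1+\rho}\le\rho^{j-1}\ln(1+\rho).$$

It follows that

$$\frac{\ln\Gamma(x)}{\ln(1+\rho)}\ge b(x)-\sum_{B\in\mathcal B(x)}\rho^{|B|-1}.\tag{8}$$

*Step 4: charging the obstructions.* Consider a triple $(x,B,i)$ with $x\in G$, $B\in\mathcal B(x)$, and $i\in B$. Put $y=x\cup(B\setminus\{i\})$. The set $B\setminus\{i\}$ is good and nonempty. Hence $y\in F$, and (6) gives

$$\pi(x)\rho^{|B|-1}\le\pi(y)\kappa(y,x).$$

Also $y\cup\{i\}=x\cup B\in G$, so $i$ is one of the facts counted by $b(y)$. The triple can be recovered from $(y,i,x)$, and each pair $(x,B)$ gives at least two triples. Summing over triples,

$$2\sum_{x\in G}\pi(x)\sum_{B\in\mathcal B(x)}\rho^{|B|-1}\le\sum_{y\in F}\pi(y)b(y)\sum_{x\in G}\kappa(y,x)\le\sum_{y\in F}\pi(y)b(y).\tag{9}$$

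Multiply (8) by $\pi(x)$, sum over $G$, and apply (7) and (9). ◁

It suffices to prove the conditional statement of the theorem, since $\mathcal E$ may be the family of all states. For $s\in[q,q']$, let $\pi_s$ be the distribution of $x_s$ given $x_q\in\mathcal E$, and write $r_s=\pi_s(G)$. If $r_q=0$, there is nothing to prove. Otherwise $r_s>0$ throughout, because the state stays unchanged with positive probability. By Bayes' rule,

$$\pi_s(z)=s^{|z|}(1-s)^{n-|z|}\,\frac{\Pr[x_q\in\mathcal E\mid x_s=z]}{\Pr[x_q\in\mathcal E]}.$$

Given $x_s=z$, the set $x_q$ retains each element of $z$ independently with probability $q/s$. So the numerator of the fraction is nondecreasing in $z$ under inclusion. Hence $\pi_s$ satisfies the hypothesis of Lemma 2 with $u=s/(1-s)$.

As $s$ increases, each unfavorable fact turns favorable at rate $1/(1-s)$, independently of the past. Therefore

$$-\frac{dr_s}{ds}=\frac1{1-s}\Big(\sum_{x\in G}\pi_s(x)b(x)-\sum_{y\in F}\pi_s(y)b(y)\Big)\le\frac{r_s\ln(1/r_s)}{(1-s)\ln(1+u/k)}.$$

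Put $H(s)=-\ln r_s$. The inequality $1/\ln(1+\rho)\le1/\rho+\frac12$ gives

$$H'(s)\le\Big(\frac ks+\frac1{2(1-s)}\Big)H(s).$$

So $H(s)\,s^{-k}\sqrt{1-s}$ is nonincreasing, which is (1). □

**Proof of Theorem 3.** A state of level $\ell$ contains $\binom\ell k$ sets of size $k$. The probability that none of them is listed is $e^{-\lambda v_\ell}$. Since the error is an affine function of the profile, (i) follows.

For (ii), we first transfer Theorem 2 from independent facts to single levels. For a deterministic static rule with profile $a$, write $r(\ell)=1-a(\ell)$.

**Lemma 3.** *Let $0<\ell<\ell'<n$ and $0<\eta<1$. Put $j=\ell'-\ell$, $d=\min\{\ell,n-\ell'\}$, and*

$$\Lambda=\Big(1+\frac j{(1-\eta)\ell}\Big)^k\sqrt{\frac{n-\ell}{n-\ell'}}.$$

*Every deterministic static rule satisfies*

$$r(\ell')\ge r(\ell)^\Lambda-\Lambda\,\frac kd\Big(\frac2\eta+\sqrt j\Big).$$

*Proof.* Define $q$ and $q'$ by

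$$\frac q{1-q}=\frac{(1-\eta)\ell}{n-\ell},\qquad q'=q+(1-q)\frac j{n-\ell}.$$

The exponent in (1) then equals $\Lambda$. Condition on $|x_q|\ge\ell$, and let $L=|x_q|$ and $L'=|x_{q'}|$. Both states remain exchangeable, so Theorem 2 gives

$$\mathbb E\,r(L')\ge(\mathbb E\,r(L))^\Lambda.$$

For $\ell\le i<n$,

$$\frac{\Pr[L=i+1]}{\Pr[L=i]}=\frac q{1-q}\cdot\frac{n-i}{i+1}\le1-\eta.$$

Hence $\Pr[L\ge\ell+i]\le(1-\eta)^i$ for $i\geq 0$, and $\mathbb E(L-\ell)\le1/\eta$.

Given $L$, the increment $L'-L$ is binomial with parameters $n-L$ and $j/(n-\ell)$. So $L'$ has conditional mean between $\ell'$ and $\ell'+L-\ell$, and conditional variance at most $j$. Thus $\mathbb E|L'-\ell'|\le1/\eta+\sqrt j$. By (4),

$$|\mathbb E\,r(L)-r(\ell)|\le\frac k{d\eta},\qquad|\mathbb E\,r(L')-r(\ell')|\le\frac kd\Big(\frac1\eta+\sqrt j\Big).$$

The result follows because $\Lambda\ge1$ and $y\mapsto y^\Lambda$ is $\Lambda$-Lipschitz on $[0,1]$. ◁

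We record two elementary facts. The derivative of $y^\Lambda$ with respect to $\ln\Lambda$ is $y^\Lambda\ln y^\Lambda$, which lies in $[-1/e,0]$. Hence

$$|y^\Lambda-y^{\Lambda'}|\le e^{-1}|\ln\Lambda-\ln\Lambda'|\quad\text{for }y\in[0,1]\text{ and }\Lambda,\Lambda'>0.\tag{10}$$

Also, along a regular sequence and for fixed $T$,

$$\ln v_\ell=\sum_{i=0}^{k-1}\ln\Big(1+\frac{\ell-t}{t-i}\Big)=s_\ell+o(1)\quad\text{uniformly on }W_T.\tag{11}$$

**Lemma 4.** *Fix $T$ and a regular sequence. For a deterministic static rule with profile $a$, let $\lambda=-\ln r(t)\in[0,\infty]$, and set $S_\infty=1$. Then*

$$\mu_\ell(a)\ge\mu_\ell(S_\lambda)-o(1),$$

*uniformly over such rules and over $\ell\in W_T$.*

*Proof.* Apply Lemma 3 to levels $\ell<\ell'$ in $W_T$, with $\eta=\sqrt{k/n}$. Here $j=O(n/k)$ and $d$ is of order $n$. Moreover,

$$\ln\Lambda=kj/t+o(1)=\ln(v_{\ell'}/v_\ell)+o(1),$$

which is bounded. The additive term in Lemma 3 is therefore $O(\sqrt{k/n})$. By (10), there are positive numbers $\delta_n\to0$, independent of the rule and the levels, such that

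$$r(\ell')\ge r(\ell)^{v_{\ell'}/v_\ell}-\delta_n.$$

Taking the lower level to be $t$ gives $r(\ell)\ge r(t)^{v_\ell}-\delta_n$ for $\ell>t$. Taking the upper level to be $t$ gives, for $\ell<t$,

$$r(\ell)\le(r(t)+\delta_n)^{v_\ell}\le r(t)^{v_\ell}+\delta_n^{v_\ell}.$$

The last term is uniformly $o(1)$, because $e^{-T-1}\le v_\ell\le1$ for large $n$. Since $r(t)^{v_\ell}=1-S_\lambda(\ell)$, these are the required inequalities. At $\ell=t$ the two errors are equal. ◁

To finish, fix $T>0$ and an optimal deterministic rule with profile $a$. Take $\lambda$ from Lemma 4, and let $\lambda_0$ be the point of $[e^{-T/2},e^{T/2}]$ nearest to it. We claim that at every level

$$\mu_\ell(S_{\lambda_0})\le\mu_\ell(a)+e^{-T/2}+o(1).\tag{12}$$

There are three cases.

- Suppose that $\ell\notin W_T$. By (11) and the monotonicity of $v$, the left side is at most $e^{-T/2}+o(1)$ below $W_T$. It is at most $\exp(-e^{T/2})+o(1)$ above $W_T$.
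- Suppose that $\ell\in W_T$ and $\ell<t$. If $\lambda_0\le\lambda$, use Lemma 4. Otherwise $\lambda_0=e^{-T/2}$, and the left side is at most $e^{-T/2}$.
- Suppose that $\ell\in W_T$ and $\ell\ge t$. If $\lambda_0\ge\lambda$, use Lemma 4. Otherwise $\lambda_0=e^{T/2}$, and the left side is at most $\exp(-e^{T/2})$.

Since $\exp(-e^{T/2})\le e^{-T/2}$, the claim holds. Averaging (12) over levels gives

$$\inf_\lambda\mu(S_\lambda)\le\mu^S+e^{-T/2}+o(1),$$

where the $o(1)$ term does not depend on the prior. As $T$ is arbitrary, this and (i) prove (ii). □

**Proof of Theorem 4.** Put $\omega=t\,w_t/k$. For $0<\lambda\le1$ in the first line and $\lambda>0$ in the second, define

$$\Psi_D(\lambda)=\int_{-\infty}^0\lambda e^s\,ds+\int_0^\infty\max\{0,1-\lambda e^s\}\,ds=2\lambda-1-\ln\lambda,$$

$$\Psi_S(\lambda)=\int_{-\infty}^0\big(1-e^{-\lambda e^s}\big)ds+\int_0^\infty e^{-\lambda e^s}ds=\int_0^\lambda\frac{1-e^{-y}}y\,dy+\int_\lambda^\infty\frac{e^{-y}}y\,dy.$$

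The minimum of $\Psi_D$ is $\ln2$, attained at $\lambda=\frac12$. Since $\Psi_S'(\lambda)=(1-2e^{-\lambda})/\lambda$, the minimum of $\Psi_S$ is $\beta$, attained at $\lambda=\ln2$.

*Upper bounds.* Fix $\lambda$. The points $s_\ell$ have spacing $k/t\to0$. By flatness and (11), the contributions of $W_T$ to $\mu(D_\lambda)/\omega$ and $\mu(S_\lambda)/\omega$ converge to the above integrals in $s$, restricted to $[-T,T]$.

It remains to control the other levels. For $\ell<t$ we have $v_\ell\le(\ell/t)^k\le e^{s_\ell}$, so both level errors are at most $\lambda e^{s_\ell}$. For $\ell\ge t$ we have $v_\ell\ge(\ell/t)^k\ge1+s_\ell$, so both are at most $e^{-\lambda(1+s_\ell)}$. Since $w_\ell=O(w_t)$, the levels outside $W_T$ contribute $O(e^{-T}+e^{-\lambda T})$. Hence

$$\mu(D_\lambda)/\omega\to\Psi_D(\lambda),\qquad\mu(S_\lambda)/\omega\to\Psi_S(\lambda).$$

Theorems 1(i) and 3(i) give the upper bounds.

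*Lower bounds.* Take optimal deterministic static rules, and let $\lambda_n$ be their parameters from Lemma 4. Pass to a subsequence along which $\mu^S/\omega$ tends to its lower limit and $\lambda_n\to\lambda\in[0,\infty]$.

The levels in $W_T$ have total probability $O(\omega)$, so the error terms in Lemma 4 contribute $o(\omega)$. The lower limit is therefore at least the integral in $s$ that defines $\Psi_S(\lambda)$, restricted to $[-T,T]$. This holds for every $T$. If $\lambda$ is $0$ or $\infty$, the restricted integral equals $T$. Otherwise it increases to $\Psi_S(\lambda)\ge\beta$. In each case the lower limit is at least $\beta$.

The same argument, with Theorem 1(ii) in place of Lemma 4, gives $\liminf\mu^D/\omega\ge\ln2$. □

**Proof of Theorem 5.**

*Proof of part (i).* Pair each level $\ell\ge t$ with $n-\ell$, and write $j=2\ell-n$. For any profile,

$$\tfrac12-\mu(a)=\sum_{\ell\ge t}w_\ell\,[a(\ell)-a(n-\ell)].\tag{13}$$

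Let $Y=2|x|-n$, a sum of $n$ independent fair signs. Then

$$\sum_{\ell\ge t}w_\ell\,\frac{2kj}n=\frac kn\,\mathbb E|Y|\sim\sqrt{2/\pi}\;c_n.\tag{14}$$

Since $\mathbb EY^2=n$, the terms of (14) with $j>T\sqrt n$ sum to at most $c_n/T$.

By (3), every rule satisfies $a(\ell)-a(n-\ell)\le kj/\ell\le2kj/n$. This gives the upper bound on $\frac12-\mu^D$. It also shows that the terms of (13) with $j>T\sqrt n$ sum to at most $c_n/T$.

For a deterministic static rule and $j\le T\sqrt n$, apply Lemma 3 to the levels $n-\ell<\ell$ with $\eta=n^{-1/4}$. Because $k\to\infty$, we have $\ln\Lambda\le(1+o(1))\,2kj/n$, which tends to zero. The additive term is $O(kn^{-3/4})=o(c_n)$. Inequality (10) with $\Lambda'=1$ gives, uniformly,

$$a(\ell)-a(n-\ell)\le(e^{-1}+o(1))\frac{2kj}n+o(c_n).$$

Substituting in (13) and letting $T\to\infty$ gives the upper bound on $\frac12-\mu^S$.

For the lower bounds, fix $T$. On the levels $i$ with $|2i-n|\le T\sqrt n$, we have $v_i=1+o(1)$ by (11). Since $v_{i+1}-v_i=kv_{i+1}/(i+1)$, it follows that

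$$v_\ell-v_{n-\ell}=(1+o(1))\frac{2kj}n\quad\text{uniformly for }j\le T\sqrt n.$$

For these terms, the bracket in (13) is $(\lambda+o(1))\,2kj/n$ under $D_\lambda$ with fixed $\lambda<1$. It is $(e^{-1}+o(1))\,2kj/n$ under $S_1$. All other brackets are nonnegative. Apply (14) and Theorems 1(i) and 3(i), and then let $T\to\infty$ and $\lambda\to1$. ◁

*Proof of part (ii).* By the central limit theorem, $s_{|x|}$ converges in distribution to $cZ$. We may realize this convergence almost surely on a common probability space. By (11), $\ln v_{|x|}$ then also converges to $cZ$. The functions $s\mapsto\min\{1,\lambda e^s\}$ and $s\mapsto1-e^{-\lambda e^s}$ take values in $[0,1]$ and are 1-Lipschitz for every $\lambda$. Since $\Pr[Z=0]=0$, bounded convergence shows that $\mu(D_\lambda)$ and $\mu(S_\lambda)$ converge to the corresponding Gaussian expectations, uniformly in $\lambda$. Theorem 3(ii) now gives the static limit.

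For the dynamic limit, use Theorem 1 and write $\lambda=e^{-cz}$ with $z\ge0$. The value $\lambda=0$ corresponds to $z\to\infty$. The limiting error is

$$\Phi(z)-\tfrac12+e^{-cz+c^2/2}\,[2\Phi(-c)-\Phi(z-c)].$$

Its derivative in $z$ is $c\,e^{-cz+c^2/2}[\Phi(z-c)-2\Phi(-c)]$. So the minimum is attained where $\Phi(z-c)=2\Phi(-c)$, and it equals $\Phi(z)-\frac12$ at that point. ◁

*Proof of part (iii).* Here $t/k=o(\sqrt n)$ and $w_t=\max_\ell w_\ell\sim\sqrt{2/(\pi n)}$. The local central limit theorem shows that the priors are flat. Apply Theorem 4, noting that $t\,w_t/k\sim\sqrt n/(\sqrt{2\pi}\,k)$. ◁ □
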